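\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}

\title{The Gain from Increased Volatility in Stationary Singular Control of Brownian Motion with Unimodal Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimal long run average cost of singularly controlling a driftless Brownian motion in $\R^d$ with covariance $\Sigma$. The running cost is nonnegative, continuous and coercive. It has convex sublevel sets but need not be convex. On the line, increased volatility cannot lower the optimal cost. We show that it can do so in the plane, and we bound the gain in every dimension. If $\Sigma$ is replaced by a bounded Lipschitz covariance $a(x)\geq\kappa\Sigma$, the optimal cost remains at least $1-e^{-\kappa}$ times its original value. For every $\kappa>0$, this is the best factor valid for all dimensions and all norms pricing the control. Thus the supremum of the relative savings from additional volatility is exactly $1/e$.
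\end{abstract}

\noindent{\bf Keywords:} ergodic singular control, comparative statics, volatility, quasiconvex costs.\\

\noindent{\bf JEL Subject Classification:} C61, D81.\\

\noindent{\bf AMS Subject Classification:} 93E20, 60J60, 60E15.

\section{Introduction}

In models of inventories, cash reserves and harvested populations, a more volatile environment is usually expected to be more expensive to manage. The standard justification is convexity: a convex running cost gives a convex value function, and a convex function penalizes noise. Alvarez \cite{Al} showed that for stationary control on the line much less is needed. In the absence of drift, it suffices that the cost decreases to its minimum and increases thereafter. The value is then convex even if the cost is not, and any pointwise increase in volatility raises the optimal average cost (\cite{Al}, Lemma 2.6 and Theorem 2.8).

We ask what remains of this conclusion when several stocks are controlled together. If the cost is unimodal, in the sense that its sublevel sets are convex, can increased volatility be beneficial, and by how much? Write $\lambda(a)$ for the optimal average cost of a driftless state with covariance $a$, and assume that the running cost is nonnegative, continuous, coercive and unimodal. We prove that for a constant positive definite matrix $\Sigma$ and a bounded Lipschitz covariance $a$,
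\begin{align}\label{main}
a(x)\geq\kappa\Sigma\ \text{ for all }x\qquad\Longrightarrow\qquad\lambda(a)\geq(1-e^{-\kappa})\lambda(\Sigma).
\end{align}
On the line the factor can be replaced by $\min(\kappa,1)$. This fails already in the plane, with a radial cost and a Euclidean price of control. Moreover, for every $\kappa$ we construct problems in which the ratio $\lambda(a)/\lambda(\Sigma)$ is arbitrarily close to $1-e^{-\kappa}$. These have high dimension, a non-Euclidean price and a state-dependent $a$. Hence additional volatility can save almost $36.8$ per cent of the optimal cost, but never more than the fraction $1/e$. Even an increase of the variance by a factor of at least one hundred, in every state and direction, can lower the cost.

The one-dimensional ergodic problem goes back to \cite{Ka}. Nonconvex costs are treated in \cite{JZ,Al}, and optimality among all admissible policies in the setting of \cite{Al} is examined in \cite{CMO}. In several dimensions, \cite{MRT,Hy1,Hy2} study convex costs and construct convex solutions of the ergodic equation; \cite{Hy2} allows non-Euclidean prices. For such costs the effect of volatility can be read off from convexity, as in the comparison of diffusions in \cite{Ha}. The cost formula of \cite{Al} is extended in \cite{CHT} to normal reflection in a domain, without convexity assumptions, but the subject there is the optimization and learning of that domain. We know of no earlier volatility comparison for multidimensional singular control with unimodal costs.

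Several of our tools are borrowed. That gambles can be valuable under nonconvex preferences is the observation of \cite{FS}. Decomposing a unimodal function into indicators of convex sets is the device behind Anderson's inequality \cite{An}. Lower bounds from subsolutions are standard (cf.\ \cite{Hy1}), and so is the description of policies by stationary forward equations (cf.\ \cite{KS}). The logarithmic integral that produces $1-1/e$ is familiar from online algorithms and auctions \cite{KMMO,ST}. The new steps are the superposition of convex subsolutions, one for each sublevel set, and the construction showing that the resulting bound cannot be improved.

Section 2 formulates the problem and proves \eqref{main}. Section 3 contains explicit examples, Section 4 proves sharpness, and Section 5 concludes.

\section{The Stationary Control Problem and Increased Volatility}

By a \emph{covariance} we mean a bounded, Lipschitz and uniformly positive definite map $a$ from $\R^d$ to the symmetric matrices. Inequalities between matrices refer to quadratic forms. The controlled state evolves according to
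\begin{align}\label{sde}
dX_t=a^{1/2}(X_t)\,dW_t+dZ_t,\qquad X_{0-}=x.
\end{align}
A \emph{policy} consists of a filtered probability space carrying a Brownian motion $W$ and adapted right-continuous processes $X,Z$ satisfying \eqref{sde}, where $Z$ has locally bounded variation and $Z_{0-}=0$.

A displacement $z$ has price $q(z)$. We assume that $q$ is convex and positively homogeneous, with $q(z)>0$ for $z\neq0$. The case in \cite{Al} is $d=1$ and $q(z)=q_uz^++q_dz^-$. The expenditure up to time $T$ is $Q_T=\int_{[0,T]}q(dZ/d|Z|)\,d|Z|$, and the optimal cost is
\begin{align}\label{value}
\lambda(a)=\inf\ \limsup_{T\to\infty}\frac1T\,\E\Big[\int_0^Tc(X_t)\,dt+Q_T\Big],
\end{align}
where the infimum is over all policies. Since an initial jump is allowed, $\lambda(a)$ does not depend on $x$. The running cost $c:\R^d\to[0,\infty)$ is continuous and, unless stated otherwise, satisfies:
\begin{itemize}
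\item[(i)] the set $K_s=\{x:c(x)\leq s\}$ is convex for every $s$;
\item[(ii)] $c(x)\to\infty$ as $|x|\to\infty$.
\end{itemize}

Fix a constant positive definite matrix $\Sigma$ and put $\A=\frac12\Sigma:D^2$, where $A:B=\operatorname{tr}(AB)$. Let $\V$ be the class of functions $v:\R^d\to\R$ such that
$$
v(x)-v(y)\leq q(y-x)\qquad\text{for all }x,y.
$$
Inequalities involving $\A v$ are understood in the sense of distributions. We begin with a verification lemma, which does not use (i).

\begin{lemma}\label{verify}
Let $v\in\V$ satisfy $\A v\geq(\ell-c)^+-\eta$, where $\ell,\eta\geq0$. Then $\lambda(\Sigma)\geq\ell-\eta$. If $v$ is also convex, then $\lambda(a)\geq\ell-\eta$ for every covariance $a\geq\Sigma$.
\end{lemma}

\begin{proof}
For the first claim put $a=\Sigma$. Fix $\varepsilon>0$. Mollification preserves $\V$ and convexity, and $(\ell-c)^+$ is uniformly continuous by (ii). In both cases we may therefore assume that $v$ is smooth, has bounded first and second derivatives, and satisfies
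$$
\tfrac12a:D^2v\geq(\ell-c)^+-\eta-\varepsilon .
$$
Choose a bounded smooth $\psi:\R\to\R$ with $0\leq\psi'\leq1$ and $|\psi''|\leq\varepsilon$, such that $\psi'=1$ on the compact set $v(K_\ell)$. Then $f=\psi\circ v$ is bounded and belongs to $\V$. Since $a$ and $\nabla v$ are bounded,
$$
\tfrac12a:D^2f\geq(\ell-c)^+-\eta-C\varepsilon\geq\ell-c-\eta-C\varepsilon,
$$
where $C$ does not depend on $\varepsilon$. In It\^o's formula for $f(X_T)$, the continuous part and the jumps of $Z$ together contribute at least $-Q_T$, because $f\in\V$. Hence every policy satisfies
$$
\E\Big[\int_0^Tc(X_t)\,dt+Q_T\Big]\geq(\ell-\eta-C\varepsilon)T-2\sup|f|.
$$
Divide by $T$, and let $T\to\infty$ and then $\varepsilon\to0$.
\end{proof}

We shall build convex functions for Lemma \ref{verify} one sublevel set at a time. For a compact convex set $K$ with nonempty interior, define
\begin{align}\label{rate}
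r(K)=\sup\{r\geq0:\ \A v\geq r\text{ on }\operatorname{int}K\text{ for some convex }v\in\V\}.
\end{align}
Put $r(K)=\infty$ if the interior is empty. Clearly $r(K)$ does not increase when $K$ is enlarged.

Suppose that the interior is nonempty. Then $r(K)>0$, as a small multiple of $(1+|x|^2)^{1/2}$ shows. Testing against a bump function and integrating by parts shows that $r(K)<\infty$. By the Arzel\`a--Ascoli theorem the supremum is attained by some $v_K$. Since $v_K$ is convex, $\A v_K$ is a nonnegative measure, and thus
\begin{align}\label{vK}
\A v_K\geq r(K)\one_{\operatorname{int}K}\qquad\text{on all of }\R^d .
\end{align}
The next lemma shows that an expenditure of about $r(K)$ per unit of time suffices to keep the state close to $K$.

\begin{lemma}\label{confine}
Let $a=\Sigma$, let $K$ be compact and convex with nonempty interior, and let $\varepsilon>0$. There is a policy such that $\operatorname{dist}(X_t,K)\leq\varepsilon$ for all $t\geq0$ and $\limsup_{T\to\infty}\E Q_T/T\leq r(K)+\varepsilon$.
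\end{lemma}

\begin{proof}
Let $B=\Sigma^{1/2}W$ and let $P_t$ be its semigroup. For $h>0$ define
$$
(\mathcal Tv)(x)=\min_{y\in K}\big\{q(y-x)+P_hv(y)\big\}.
$$
If $v\in\V$ is convex, the expression in braces is jointly convex in $(x,y)$, so $\mathcal Tv$ is convex. Subadditivity of $q$ gives $\mathcal Tv\in\V$. The convex functions in $\V$ that vanish at the origin form a compact convex set for locally uniform convergence. The map $v\mapsto\mathcal Tv-(\mathcal Tv)(0)$ takes this set into itself and is continuous by dominated convergence. The Schauder--Tychonoff theorem gives a convex $v\in\V$ and a number $r_h$ with
\begin{align}\label{fixed}
\mathcal Tv=v+hr_h .
\end{align}
Taking $y=x$ shows that $P_hv-v\geq hr_h$ on $K$. The function $\bar v=h^{-1}\int_0^hP_tv\,dt$ is convex, belongs to $\V$, and satisfies $\A\bar v=(P_hv-v)/h$. Therefore $r_h\leq r(K)$.

Let $y(x)$ be a Borel choice of minimizer in $(\mathcal Tv)(x)$. Put $\xi_0=x$ and $\xi_{k+1}=y(\xi_k)+B_{(k+1)h}-B_{kh}$. By \eqref{fixed},
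$$
\E\,q(y(\xi_k)-\xi_k)=hr_h+\E v(\xi_k)-\E v(\xi_{k+1}).
$$
The numbers $\E v(\xi_k)$ are bounded. Hence the policy that moves the state to $y(\xi_k)$ at time $kh$, and is otherwise idle, has average expenditure $r_h$.

Modify this policy as follows. During $(kh,(k+1)h)$, return the state to $y(\xi_k)$ whenever its distance from that point reaches $\varepsilon$. At time $(k+1)h$ move it to $y(\xi_{k+1})$, with $\xi_{k+1}$ defined as before. If there are $n_k$ returns in this period, then $|X_{(k+1)h-}-\xi_{k+1}|\leq\varepsilon n_k$. The additional expenditure is thus at most $2\varepsilon n_k\max_{|z|=1}q(z)$. By the strong Markov property, $\E n_k\leq p_h/(1-p_h)$, where
$$
p_h=\mathbb P\Big(\sup_{t\leq h}|B_t|\geq\varepsilon\Big)=o(h).
$$
For small $h$ the modified policy has both required properties.
\end{proof}

Now define
\begin{align}\label{G}
G(\ell)=\int_0^\ell\frac{ds}{r(K_s)},\qquad\qquad\bar\lambda=\inf_{s\geq0}\big\{s+r(K_s)\big\}<\infty .
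\end{align}
The integrand is finite and nondecreasing. It vanishes for $s<\min c$ and is positive for $s>\min c$. Consequently, for each $\kappa>0$ the equation $G(\ell)=\kappa$ has a unique root $\ell_\kappa$, and $\ell_\kappa>\min c$. Our first main result is the following.

\begin{theorem}\label{bound}
Assume (i) and (ii), and let $\kappa>0$. For every covariance $a\geq\kappa\Sigma$,
$$
\lambda(a)\ \geq\ \ell_\kappa\ \geq\ (1-e^{-\kappa})\,\bar\lambda\ \geq\ (1-e^{-\kappa})\,\lambda(\Sigma).
$$
\end{theorem}

\begin{proof}
Let $\min c<\ell<\ell_\kappa$. Since $G(\ell)<\kappa$, there is a partition $\min c=s_0<s_1<\dots<s_m=\ell$ with
$$
\sum_{i=1}^m\frac{s_i-s_{i-1}}{r(K_{s_i})}\leq\kappa .
$$
Set
$$
v=\frac1\kappa\sum_{i=1}^m\frac{s_i-s_{i-1}}{r(K_{s_i})}\,v_{K_{s_i}} .
$$
The coefficients are positive and their sum is at most one, so $v$ is convex and belongs to $\V$. Since $\{c<s_i\}\subset\operatorname{int}K_{s_i}$, inequality \eqref{vK} gives
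$$
\kappa\A v\geq\sum_{i=1}^m(s_i-s_{i-1})\one_{\{c<s_i\}}\geq(\ell-c)^+ .
$$
Lemma \ref{verify}, with $\kappa\Sigma$ in place of $\Sigma$, yields $\lambda(a)\geq\ell$. Letting $\ell\uparrow\ell_\kappa$ proves the first inequality.

The second inequality is trivial if $\ell_\kappa\geq\bar\lambda$. Otherwise, $r(K_s)\geq\bar\lambda-s$ implies
$$
\kappa=G(\ell_\kappa)\leq\int_0^{\ell_\kappa}\frac{ds}{\bar\lambda-s}=\log\frac{\bar\lambda}{\bar\lambda-\ell_\kappa},
$$
which is the claim.

Finally, suppose that $r(K_s)<\infty$. Apply Lemma \ref{confine} to $K_s$ and let $\varepsilon\to0$. Continuity of $c$ gives $\lambda(\Sigma)\leq s+r(K_s)$. Hence $\lambda(\Sigma)\leq\bar\lambda$.
\end{proof}

Theorem \ref{bound} does not assert that the value function is convex. It shows that some convex subsolution captures a fixed share of the optimal cost, and additional noise cannot remove this share. With unchanged volatility we obtain a dimension-free estimate of the optimal cost itself.

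\begin{corollary}\label{approx}
Under (i) and (ii),
$$
\ell_1\leq\lambda(\Sigma)\leq\bar\lambda\leq\frac e{e-1}\,\ell_1 .
$$
In particular, for $a=\Sigma$, the infimum of the costs of the policies in Lemma \ref{confine}, applied to the sublevel sets of $c$, is at most $\frac e{e-1}\lambda(\Sigma)$.
\end{corollary}

\begin{proof}
Take $\kappa=1$ and $a=\Sigma$ in Theorem \ref{bound}. The last paragraph of its proof bounds the stated infimum by $\bar\lambda$.
\end{proof}

\begin{remark}
The lower bound uses only that $a(X_t)$ is a bounded progressively measurable process dominating $\kappa\Sigma$. It therefore remains valid for stochastic volatility with these properties, even if the controller chooses it free of charge.
\end{remark}

\section{Explicit Illustrations}

\subsection{Example A: Unimodal Costs on the Line}

Let $d=1$, $\Sigma=\sigma^2$ and $q(z)=q_uz^++q_dz^-$. Then $v\in\V$ means $-q_u\leq v'\leq q_d$. For an interval $K$ of length $|K|$ we find
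$$
r(K)=\frac{\sigma^2(q_u+q_d)}{2|K|},\qquad\text{and hence}\qquad
G(\ell)=\frac{2}{\sigma^2(q_u+q_d)}\int_\R(\ell-c(x))^+dx .
$$
Thus $G(\ell)=1$ is the optimality condition in Theorem 2.8 of \cite{Al}. By Lemma 2.1 of \cite{Al}, reflection at the ends of $K$ under a covariance $a$ has average cost
\begin{align}\label{line}
\Big(\int_K\frac{c(x)}{a(x)}\,dx+\frac{q_u+q_d}2\Big)\Big/\int_K\frac{dx}{a(x)} .
\end{align}
For $a=\sigma^2$ and $K=K_{\ell_1}$ this equals $\ell_1$. Therefore $\lambda(\Sigma)=\ell_1$, and the superposition over sublevel sets loses nothing on the line. Since $G$ is convex and $G(0)=0$, we have $\ell_\kappa\geq\min(\kappa,1)\ell_1$. It follows that $\lambda(a)\geq\min(\kappa,1)\lambda(\Sigma)$ whenever $a\geq\kappa\Sigma$.

\subsection{Example B: A Radial Problem in the Plane}

Let $d=2$, $\Sigma=I$ and $q(z)=|z|$. Let $\gamma_0$ equal $0$ on $[0,1]$, $3/4$ on $(1,3]$, and $1$ on $(3,\infty)$. Take $c(x)=\gamma(|x|)$, where $\gamma\geq\gamma_0$ is continuous, nondecreasing and unbounded, and $\int_0^3(\gamma-\gamma_0)\,dt\leq\varepsilon$. Conditions (i) and (ii) hold.

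Consider the radial function $v$ whose derivative in $t=|x|$ is
$$
t\quad\text{on }[0,1],\qquad\frac{3+t^2}{4t}\quad\text{on }[1,3],\qquad1\quad\text{on }[3,\infty).
$$
This derivative is continuous and takes values in $[0,1]$, so $v\in\V$. On the three regions $\A v$ equals $1$, $1/4$ and $1/(2t)$, respectively. Hence $\A v\geq(1-c)^+$, and Lemma \ref{verify} gives $\lambda(I)\geq1$.

The function $v$ is concave along rays for $1<t<\sqrt3$, which suggests increasing the radial volatility near that annulus. Let $\tau\geq1$ be smooth and equal to $1$ outside $(1,2)$, and put
$$
a(x)=I+(\tau(|x|)-1)\frac{xx^\top}{|x|^2}\geq I .
$$
Reflect the state normally at $|x|=3$. Then $|X|$ is a linear diffusion with generator $\frac12\tau(t)\partial_t^2+\frac1{2t}\partial_t$, an entrance boundary at $0$, and reflection at $3$. Its scale and speed densities are given by
$$
\frac1{S'(t)}=\exp\int_1^t\frac{du}{u\tau(u)},\qquad m'(t)=\frac2{\tau(t)S'(t)} .
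$$
The average cost of this policy is $\big(\int_0^3\gamma m'\,dt+1/S'(3)\big)/\int_0^3m'\,dt$ (cf.\ \cite{Al}, Section 4).

Let $\tau\to\infty$ pointwise on $(1,2)$. Then $1/S'(3)\to3/2$, and $m'$ converges boundedly to $2t$, $0$ and $t$ on $(0,1)$, $(1,2)$ and $(2,3)$, respectively. The limiting cost is at most
$$
\frac{\frac34\cdot\frac52+3\varepsilon+\frac32}{1+\frac52}\leq\frac{27}{28}+\varepsilon .
$$
For small $\varepsilon$ and large $\tau$, increased volatility thus lowers the optimal cost by more than three per cent.

\subsection{Example C: Costs with Several Wells}

Without (i) there is no universal bound, even on the line. Let $d=1$, $\Sigma=1$, $q(z)=|z|$ and $c(x)=\max\{\operatorname{dist}(x,\mathbb Z),|x|-L\}$, where $L$ is a positive integer. A periodic solution of $\frac12v''=\frac14-\operatorname{dist}(x,\mathbb Z)$ satisfies $|v'|\leq\frac12$ and $\A v\geq(\frac12-c)^+-\frac14$. Hence $\lambda(1)\geq\frac14$ by Lemma \ref{verify}.

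Now let $a\geq1$ equal $1$ within distance $\delta<1/2$ of the integers and tend to infinity elsewhere. By \eqref{line}, the limiting cost of reflection at $\pm L$ is at most $\delta+1/(4L\delta)$. This can be made arbitrarily small.

\section{Sharpness of the Volatility Bound}

We now show that the factor in Theorem \ref{bound} cannot be improved. It is convenient to describe the additional noise first by compensated jumps. The next lemma converts such a description into an ordinary increase in volatility.

Its proof uses the superposition principle (\cite{Tr}, Theorem 2.5) in the following form. Let $p$ be a probability density, and let $a$ and $b$ be Borel coefficients, with $a$ symmetric and nonnegative definite. Suppose that $\int(|a|+|b|)p\,dx<\infty$ and
\begin{align}\label{forward}
\int\big(\tfrac12a:D^2f+b\cdot\nabla f\big)p\,dx=0\qquad\text{for all }f\in C_c^\infty(\R^d).
\end{align}
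Then the associated martingale problem has a solution on $[0,1]$ whose marginals all have density $p$. Concatenation, after conditioning on the initial point, extends this solution to $[0,\infty)$.

\begin{lemma}\label{realize}
Let $Y,V,\Theta$ be random vectors in $\R^d$, with $Y,V$ integrable and $\Theta$ bounded. Suppose that for all $f\in C_c^\infty(\R^d)$,
\begin{align}\label{balance}
\E\big[\kappa\A f(Y)+V\cdot\nabla f(Y)+f(Y+\Theta)-f(Y)-\Theta\cdot\nabla f(Y)\big]=0 .
\end{align}
Let $h>0$, and let $\zeta$ be independent of these vectors, with density $\varphi(x)$ proportional to $\exp(-\sqrt{1+|x/h|^2})$. Then there is a smooth covariance $a\geq\kappa\Sigma$ such that, for every running cost $c$,
$$
\lambda(a)\leq\E c(Y+\zeta)+\E q(V).
$$
\end{lemma}

\begin{proof}
Define
\begin{gather*}
p(x)=\E\varphi(x-Y),\qquad b(x)=\frac{\E[V\varphi(x-Y)]}{p(x)},\\
a(x)=\kappa\Sigma+\frac2{p(x)}\,\E\int_0^1(1-t)\,\Theta\Theta^\top\varphi(x-Y-t\Theta)\,dt .
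\end{gather*}
Each derivative of $\varphi$ is bounded in absolute value by a multiple of $\varphi$, and $\varphi(x+z)\leq e^{|z|/h}\varphi(x)$. As $\Theta$ is bounded, $a$ is smooth and bounded and has bounded derivatives. Clearly $a\geq\kappa\Sigma$.

Apply \eqref{balance} to $f(\cdot+z)$ and integrate against $\varphi(z)\,dz$. Taylor's formula with integral remainder turns the result into \eqref{forward}. Jensen's inequality and homogeneity give $\int|b|p\,dx\leq\E|V|$ and $\int q(b)p\,dx\leq\E q(V)$.

Hence $dX_t=b(X_t)\,dt+a^{1/2}(X_t)\,dW_t$ has a weak solution in which every $X_t$ has density $p$, the density of $Y+\zeta$. It is a policy with $Z_t=X_0-x+\int_0^tb(X_s)\,ds$. The initial jump has finite expected price, so the average cost equals $\int(c+q(b))p\,dx$.
\end{proof}

The idea of the construction is as follows. The state consists of $n$ Brownian blocks of high dimension, each with its own target ball. At the boundary of its ball, block $j$ drifts outwards at a speed close to $\rho_j$, where $\rho_1>\dots>\rho_n$. The price of a push is the largest of its block lengths. A controller who holds block $n$ can therefore push all the other blocks at speed $\rho_n$ for free, but this is too slow to hold them. Additional noise turns the steady shortfall into occasional long excursions. During an excursion the outward drift is negligible, and the free push brings the block back.

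\begin{theorem}\label{sharp}
Let $\kappa>0$ and $\eta>0$. There are a dimension $d$, a norm $q$ on $\R^d$, a positive definite matrix $\Sigma$, an even cost $c$ satisfying (i) and (ii), and a smooth covariance $a\geq\kappa\Sigma$ such that
$$
\lambda(\Sigma)\geq1-\eta\qquad\text{and}\qquad\lambda(a)\leq1-e^{-\kappa}+\eta .
$$
\end{theorem}

\begin{proof}
Fix an integer $n>\max(\kappa,1)$ and a number $\delta\in(0,\frac12)$. Put
$$
\rho_j=(1-\kappa/n)^{j-1}\quad(1\leq j\leq n),\qquad\rho_{n+1}=0,\qquad s_j=1-\rho_{j+1}\quad(0\leq j\leq n).
$$
Thus $0=s_0<s_1<\dots<s_n=1$. For an integer $N\geq2$, let $\varepsilon_j=N^{-j}$ and $d=nN$. Write $x=(x_1,\dots,x_n)$ with $x_j\in\R^N$, and put $t_j=|x_j|/\varepsilon_j$. Let $\nabla_j$ and $\Delta_j$ be the gradient and the Laplacian in $x_j$. Define the price, and the matrix $\Sigma$ through its generator, by
$$
q(z)=\max_j|z_j|,\qquad\A=\sum_{j=1}^n\frac{\rho_j\varepsilon_j}N\,\Delta_j .
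$$
For $L>0$ define
$$
c_0(x)=\max_j\ s_j\min\Big\{1,\frac{(t_j-1)^+}\delta\Big\},\qquad c(x)=\max\{c_0(x),|x|-L\}.
$$
The function $c$ is continuous and even and satisfies (ii). It is a maximum of functions with convex sublevel sets, so it satisfies (i). Below, $C$ denotes constants that may depend on $n$ and $\delta$, but not on $N$ or $L$.

\medskip
\emph{Step 1: the cost under the original volatility.}
Choose a smooth function $\alpha:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1+\delta]$ and $0$ on $[1+2\delta,\infty)$. Set
$$
\alpha_j=\alpha(t_j),\qquad\phi_j=\varepsilon_j\int_0^{t_j}t\alpha(t)\,dt,\qquad w_j=\prod_{i<j}(1-\alpha_i),\qquad u=\sum_{j=1}^nw_j\phi_j .
$$
These are smooth functions of $x$, and $\nabla_j\phi_j=\alpha_jx_j/\varepsilon_j$. Consequently,
$$
0\leq\phi_j\leq2\varepsilon_j,\qquad|\nabla_j\phi_j|\leq(1+2\delta)\alpha_j,\qquad\A\phi_j=\rho_j\Big(\alpha_j+\frac{t_j\alpha'(t_j)}N\Big).
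$$
Moreover,
$$
\A\alpha_i=\frac{\rho_i}{N\varepsilon_i}\Big(\alpha''(t_i)+\frac{N-1}{t_i}\alpha'(t_i)\Big),
$$
so that $|\nabla_i\alpha_i|+|\A\alpha_i|\leq C/\varepsilon_i$.

The factors of $w_j\phi_j$ depend on different blocks, so $\A$ produces no mixed terms. A term in which $\nabla_i$ or $\A$ acts on $\alpha_i$, with $i<j$, has size at most $C\varepsilon_j/\varepsilon_i\leq C/N$. Since $\sum_{j\leq k}w_j\alpha_j=1-w_{k+1}\leq1$, we obtain
\begin{align}\label{u}
\sum_j|\nabla_ju|\leq\Gamma:=1+2\delta+\frac CN,\qquad\qquad\A u\geq\sum_j\rho_jw_j\alpha_j-\frac CN .
\end{align}

We claim that $\sum_j\rho_jw_j\alpha_j\geq1-c_0$. If $t_j>1+\delta$ for all $j$, then $c_0=1$ and there is nothing to prove. Otherwise, let $k$ be the least index with $t_k\leq1+\delta$. Then $w_{k+1}=0$, so the sum is at least $\rho_k$. The minimality of $k$ gives $c_0\geq s_{k-1}=1-\rho_k$, and the claim follows.

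The norm dual to $q$ is the sum of the block lengths. Hence \eqref{u} shows that $u/\Gamma\in\V$. As $(1-c)^+\leq1-c_0\leq1$, it also shows that
$$
\A(u/\Gamma)\geq(1-c)^+-(\Gamma-1)-C/N .
$$
By Lemma \ref{verify},
\begin{align}\label{lower}
\lambda(\Sigma)\geq1-2\delta-C/N .
\end{align}

\medskip
\emph{Step 2: the excursions.}
Let $\Pi$ be a Poisson point process of unit rate on $\R$. Put $\theta_j=\kappa(\rho_j-\rho_n)$ and
$$
y_j(t)=\sup_{s\geq0}\big\{\theta_j\Pi((t-s,t])-\kappa\rho_js\big\}.
$$
These are the workloads of $n$ queues with common arrival times. Since $\theta_j<\kappa\rho_j$, they are finite, jointly stationary and integrable (cf.\ \cite{As}). The vector $y(t)$ jumps by $\theta=(\theta_1,\dots,\theta_n)$ at the points of $\Pi$. Between these points, $y_j$ decreases at speed $\kappa\rho_j$ while it is positive.

Write $y=y(0)$, and note that its law does not depend on $N$. Stationarity and the compensation formula give
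\begin{align}\label{queue}
\E[F(y+\theta)-F(y)]=\kappa\sum_j\rho_j\,\E\big[\one_{\{y_j>0\}}\partial_jF(y)\big]
\end{align}
for every $C^1$ function $F$ with bounded gradient. Taking $F(y)=y_j$, we find
$$
\mathbb P(y_j>0)=1-\rho_n/\rho_j .
$$
We have $y_n=0$. For $j<n$, we have $y_j>0$ exactly when
$$
\sup_{s>0}\frac{\Pi((-s,0])}s>\frac{\rho_j}{\rho_j-\rho_n}.
$$
The right side increases with $j$, so the events $\{y_j>0\}$ decrease with $j$. Since $s_j-s_{j-1}=\kappa\rho_j/n$ for $j<n$, it follows that
\begin{align}\label{running}
\E\max_js_j\one_{\{y_j>0\}}=\sum_{j=1}^{n-1}(s_j-s_{j-1})\Big(1-\frac{\rho_n}{\rho_j}\Big)=1-\rho_n-\frac{n-1}n\,\kappa\rho_n .
\end{align}

\medskip
\emph{Step 3: the stationary identity.}
Fix a smooth probability density $g$ on $\R$ that is positive exactly on $(1-\delta,1)$. Let $U_1,\dots,U_n$ have density $g$, and let $\omega_1,\dots,\omega_n$ be uniform on the unit sphere of $\R^N$. Take these variables independent of one another and of $y$. Define
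$$
R_j=\varepsilon_jU_j+y_j,\qquad Y=(R_j\omega_j)_{j\leq n},\qquad\Theta=(\theta_j\omega_j)_{j\leq n}.
$$
For $f\in C_c^\infty(\R^d)$, let $F(z_1,\dots,z_n)=\E f(z_1\omega_1,\dots,z_n\omega_n)$, where $z_j\in\R$. Spherical averaging commutes with $\Delta_j$, so
$$
\E\Delta_jf(Y)=\E\Big[\partial_j^2F(R)+\frac{N-1}{R_j}\partial_jF(R)\Big].
$$
Integrating the first term by parts in $U_j$ gives
\begin{align}\label{diffusion}
\E\A f(Y)=\sum_j\E[\mu_j\partial_jF(R)],\qquad\mu_j=\frac{\rho_j}N\Big(\frac{(N-1)\varepsilon_j}{R_j}-\frac{g'(U_j)}{g(U_j)}\Big).
\end{align}
Conditioning on $U_1,\dots,U_n$ and applying \eqref{queue}, we also get
\begin{align}\label{jumps}
\E\big[f(Y+\Theta)-f(Y)-\Theta\cdot\nabla f(Y)\big]
&=\E\big[F(R+\theta)-F(R)-\theta\cdot\nabla F(R)\big]\notag\\
&=\kappa\sum_j\E\big[(\rho_n-\rho_j\one_{\{y_j=0\}})\partial_jF(R)\big].
\end{align}
Now set
$$
\nu_j=\mu_j-\rho_j\one_{\{y_j=0\}},\qquad V=\big(-\kappa(\rho_n+\nu_j)\omega_j\big)_{j\leq n}.
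$$
The pair $(\nu,R)$ is independent of the directions $\omega_j$. Hence
$$
\E[V\cdot\nabla f(Y)]=-\kappa\sum_j\E[(\rho_n+\nu_j)\partial_jF(R)].
$$
Adding this to \eqref{jumps} and to $\kappa$ times \eqref{diffusion} proves \eqref{balance}.

\medskip
\emph{Step 4: the cost under the increased volatility.}
On $\{y_j=0\}$ we have $1\leq\varepsilon_j/R_j\leq1+2\delta$. On $\{y_j>0\}$ the ratio $\varepsilon_j/R_j$ is at most $2$ and tends to zero as $N\to\infty$. Also $\E|g'(U_j)/g(U_j)|=\int|g'|<\infty$. Thus $\E|\nu_j|\leq2\delta+o(1)$ as $N\to\infty$, and
$$
\E q(V)\leq\kappa\rho_n+2\kappa n\delta+o(1).
$$
Since $R_j\leq\varepsilon_j$ when $y_j=0$, we have $c_0(Y)\leq\max_js_j\one_{\{y_j>0\}}$. By \eqref{running},
\begin{align}\label{upper}
\E c_0(Y)+\E q(V)\leq1-\Big(1-\frac\kappa n\Big)^n+2\kappa n\delta+o(1).
\end{align}

Choose first $n$ large, then $\delta$ small, and then $N$ large, so that the right side of \eqref{lower} is at least $1-\eta$ and the right side of \eqref{upper} is at most $1-e^{-\kappa}+\eta/3$. As $c_0$ is bounded and continuous, we can choose $h$ in Lemma \ref{realize} so that $\E c_0(Y+\zeta)\leq\E c_0(Y)+\eta/3$. Finally, choose $L$ so that $\E(|Y+\zeta|-L)^+\leq\eta/3$. Since $c\leq c_0+(|x|-L)^+$, Lemma \ref{realize} gives the required covariance.
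\end{proof}

Rescaling the blocks turns $\Sigma$ into the identity matrix and leaves $q$ a norm. The examples may therefore be based on standard Brownian motion. Together, the two theorems answer the question posed in the introduction.

\begin{corollary}
For each $\kappa>0$,
$$
\inf\frac{\lambda(a)}{\lambda(\Sigma)}=1-e^{-\kappa},
$$
where the infimum is over all dimensions, norms $q$, costs satisfying (i) and (ii), positive definite matrices $\Sigma$, and covariances $a\geq\kappa\Sigma$. In particular, there is no $\kappa$ for which $a\geq\kappa\Sigma$ implies $\lambda(a)\geq\lambda(\Sigma)$ throughout this class.
\end{corollary}

\begin{proof}
By Corollary \ref{approx}, $0<\lambda(\Sigma)<\infty$. Now combine Theorems \ref{bound} and \ref{sharp}.
\end{proof}

\section{Conclusions}

For a driftless state on the line, unimodal costs rule out any gain from increased volatility. In several dimensions they limit the gain instead. Starting from a constant covariance, at most the fraction $1/e$ of the optimal cost can be saved, and no smaller bound holds for all dimensions and norms. The estimate comes from an integral equation over the sublevel sets of the cost. On the line this is the optimality condition of \cite{Al}, and in any dimension its root approximates the optimal cost within the factor $e/(e-1)$.

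Our nearly extremal examples use many dimensions, a non-Euclidean price and a state-dependent increase in volatility. We have not determined the best factor when any of these features is excluded. For the Euclidean plane and $\kappa=1$, Theorem \ref{bound} and Example B place it between $1-1/e$ and $27/28$. The results also concern only the optimal cost. How the continuation region responds to volatility in several dimensions is a separate question.

\end{document}
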